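\documentclass[11pt,onecolumn]{article}

\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\usepackage[top=1in, bottom=1in, left=1.1in, right=1.1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\nm}[1]{\|#1\|_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ph}{\varphi}
\newcommand{\tp}{^{\rm T}}
\newcommand{\A}{\mathbf A}
\newcommand{\tA}{\tilde{\mathbf A}}
\newcommand{\B}{\mathbf B}
\newcommand{\E}{\mathbf E}
\newcommand{\G}{\mathbf G}
\newcommand{\I}{\mathbf I}
\newcommand{\va}{\mathbf a}
\newcommand{\vc}{\mathbf c}
\newcommand{\vd}{\mathbf d}
\newcommand{\ve}{\mathbf e}
\newcommand{\te}{\tilde{\mathbf e}}
\newcommand{\vf}{\mathbf f}
\newcommand{\vg}{\mathbf g}
\newcommand{\vh}{\mathbf h}
\newcommand{\vn}{\mathbf n}
\newcommand{\vp}{\mathbf p}
\newcommand{\vq}{\mathbf q}
\newcommand{\vr}{\mathbf r}
\newcommand{\vs}{\mathbf s}
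\newcommand{\vt}{\mathbf t}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\vw}{\mathbf w}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\ty}{\tilde{\mathbf y}}
\newcommand{\vz}{\mathbf z}
\newcommand{\vrho}{\bm\rho}
\newcommand{\vsig}{\bm\sigma}

\begin{document}

\title{Sharp Error Coefficients of Greedy Pursuits with Replacement against General Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Gu proved that compressive sampling matching pursuit (CoSaMP), subspace pursuit (SP), and iterative hard thresholding (IHT) match oracle least squares up to a coefficient when the measurements and the sensing matrix are both perturbed. In this paper that coefficient is determined up to a term of second order in the restricted isometry constant $\delta$. With $\ph$ the golden ratio, its best possible value is
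\[
\ph\bigg(1+\frac{\delta}{2}\sqrt{\frac{1+4\ph^{2j}}{5}}\bigg)+O(\delta^2),
\]
where $j=0$ for CoSaMP, $j=1$ for SP, and $j=2$ for IHT. The upper bound holds for compressible signals after logarithmically many iterations, and matching examples exist for every division of the error between the two perturbations. Explicit bounds are given for larger $\delta$. The factor $\ph$ is also shown to be avoidable: a simple iteration that retains the small entries of its estimate achieves any coefficient above $(1-\sqrt2\,\delta_{3K})^{-1/2}$ whenever $\delta_{3K}<1/\sqrt2$, against $(1-\delta_K)^{-1/2}$ for the oracle.

\textbf{Keywords:} Compressive sensing, general perturbations, restricted isometry property, greedy pursuits, sharp constants, oracle recovery.
\end{abstract}

\section{Introduction}

Compressive sensing seeks to reconstruct a signal $\vx=\bm\Psi\vs\in\mathbb R^N$, whose coefficient vector $\vs$ in the basis $\bm\Psi$ has about $K$ significant entries, from $M$ linear measurements
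\begin{align}
\vy=\bm\Phi\vx=\A\vs,\qquad \A=\bm\Phi\bm\Psi .
\end{align}
With inexact data, the guarantee for a recovery method involves two numbers: the restricted isometry constant (RIC) that it tolerates, and the coefficient by which it amplifies errors in the data. This paper is about the second number.

\subsection{Overview of Sparse Recovery Algorithms}

Minimization of the $\ell_1$ norm recovers all $K$-sparse vectors if $\delta_{bK}<\sqrt{(b-1)/b}$ for some $b\ge4/3$, and this condition is sharp \cite{CaiZhang}. CoSaMP \cite{CoSaMP}, SP \cite{SP}, and IHT \cite{IHT} are cheaper alternatives. They revise an estimate of the support in every iteration, and are called greedy pursuits with replacement in \cite{ChenGu}. The weakest published conditions known to us are $\delta_{4K}<0.5102$ for CoSaMP \cite{ZhaoLuo}, $\delta_{3K}<0.4859$ for SP \cite{Song}, and $\delta_{3K}<0.618$ for IHT \cite{ZhaoLuo}.

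\subsection{Overview of Perturbation Analysis}

Under general perturbations \cite{HermanStrohmer,HermanNeedell}, the decoder receives only
\begin{align}\label{model}
\ty=\vy+\ve,\qquad \tilde{\bm\Phi}=\bm\Phi+\bm\Delta .
\end{align}
The main theorem of Chen and Gu \cite[Theorem~2]{ChenGu} bounds the relative error of the three pursuits by a decaying term, an approximation term, and a coefficient $D$ times the total perturbation. As the RIC tends to zero, their $D$ tends to $6$ for CoSaMP, $5$ for SP, and $2$ for IHT. The later analysis in \cite{Song} gives the limit $2\sqrt2+1\approx3.83$ for CoSaMP and SP. For IHT, the tight bound on hard thresholding \cite{ShenLi,ZhaoLuo} gives the limit
\[
\ph=\frac{1+\sqrt5}{2}\approx1.618 .
\]
The corresponding limit for the oracle, which is told the support, is $1$.

\subsection{Our Work}

We find the best coefficient in the theorem of Chen and Gu up to $O(\delta^2)$, uniformly in $M$, $N$, and $K\ge3$. To three decimals, Theorems~\ref{main} and~\ref{lower} show that it is
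\[
\ph(1+0.5\,\delta)\ \text{ for CoSaMP},\qquad \ph(1+0.757\,\delta)\ \text{ for SP},\qquad \ph(1+1.192\,\delta)\ \text{ for IHT}.
\]
For CoSaMP and SP even the leading term appears to be new. We also give explicit coefficients, with the correct limit $\ph$, under the RIC conditions quoted above. Theorem~\ref{clip} then shows that a different iteration removes the factor $\ph$, under a weaker RIC condition.

Section~2 describes the algorithms. Section~3 states and proves the main theorem. Section~4 contains the matching lower bound and the comparison with the oracle. Sections~5 and~6 compare the results with earlier ones, and Section~7 concludes. Two proofs are deferred to the appendices.

\section{Preliminary}

For an index set $T$, the vector $\vw_T$ agrees with $\vw$ on $T$ and is zero elsewhere, and $\A_T$ is the matrix of the columns indexed by $T$. We write $\nm{\A}^{(K)}=\max_{|T|=K}\nm{\A_T}$ and assume $N\ge4K$.

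\subsection{Restricted Isometry Property}

\begin{definition}[\cite{CandesTao}]
The RIC $\delta_k$ of $\A$ is the maximum of $\nm{\A_T\tp\A_T-\I}$ over all $T$ with $|T|\le k$.
\end{definition}

\begin{lemma}[Proposition~3.5 in \cite{CoSaMP}]\label{tail}
Every matrix $\A$ and vector $\vw$ satisfy
\[
\nm{\A\vw}\le\nm{\A}^{(K)}\big(\nm{\vw}+\|\vw\|_1/\sqrt K\big).
\]
\end{lemma}

\subsection{Greedy Pursuits with Replacement}\label{algs}

Given $\A$ and $\ty$, each algorithm starts from $\vs^{[0]}=\mathbf0$ and $S^0=\emptyset$. To describe iteration $l$, put
\[
\vz=\vs^{[l-1]},\qquad P=S^{l-1},\qquad T=S^l,\qquad \vg=\A\tp(\ty-\A\vz).
\]
Entries are compared by magnitude. Ties are broken arbitrarily, so that selected sets have exactly the stated size.
\begin{itemize}
\item CoSaMP lets $U$ be the union of $P$ and the indices of the $2K$ largest entries of $\vg$. It computes the least squares (LS) solution $\vv$ supported on $U$, lets $T\subset U$ index its $K$ largest entries, and sets $\vs^{[l]}=\vv_T$.
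\item SP lets $U$ be the union of $P$ and the indices of the $K$ largest entries of $\vg$ outside $P$ (here $\vg_P=\mathbf0$). It finds $\vv$ and $T$ in the same way, and takes for $\vs^{[l]}$ the LS solution supported on $T$. The usual initialization of SP is thus counted as iteration $1$.
\item IHT lets $T$ index the $K$ largest entries of $\vz+\vg$ and sets $\vs^{[l]}=(\vz+\vg)_T$.
\end{itemize}
For CoSaMP and SP, the set $\Omega=U\setminus P$ satisfies
\begin{align}\label{omega}
|\Omega|\ge K,\qquad |g_i|\le|g_k|\quad\text{for all }i\notin U,\ k\in\Omega .
\end{align}

Suppose that $\ty=\A\vs+\ve$, where $\vs$ is supported on a set $S$ of size $K$, and that $\delta_{bK}\le\delta<1$ with $b$ as in Table~\ref{constants}. Put $W=S\cup U$ for CoSaMP and SP, and $W=S\cup P\cup T$ for IHT. Then $|W|\le bK$. When one iteration is analyzed, vectors are restricted to $W$ and complements are taken in $W$. Define
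\[
\G=\A_W\tp\A_W=\I+\B,\qquad \vn=\A_W^\dagger\ve,\qquad \vt=\vs+\vn,\qquad \beta=\frac{\delta}{\sqrt{1-\delta^2}} .
\]
The vector $\vt$ is the LS solution on $W$, and
\begin{align}\label{basic}
\nm{\B}\le\delta,\qquad (1-\delta)\nm{\vn}^2\le\vn\tp\G\vn\le\nm{\ve}^2,\qquad \vz+\vg=\vt+\B(\vt-\vz).
\end{align}
The next lemma is a form of the standard estimate for the LS step \cite{FoucartRauhut,Song}.

\begin{lemma}\label{ls}
For $V\subset W$, the LS solution supported on $V$ is $\vt_V+\vf$, where
\[
\vf=\big(\B(\vt_{V^c}-\vf)\big)_V,\qquad \nm{\vf}\le\beta\nm{\vt_{V^c}} .
\]
\end{lemma}

\begin{proof}
The normal equations read $(\G(\vt_{V^c}-\vf))_V=\mathbf0$, which is the first claim. It gives $\nm{\vf}^2\le\delta^2(\nm{\vt_{V^c}}^2+\nm{\vf}^2)$, which is the second.
\end{proof}

\begin{table}[t]
\renewcommand{\arraystretch}{2}
\caption{Constants of the Three Algorithms, with $\beta=\delta/\sqrt{1-\delta^2}$}\label{constants}
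\centering
\begin{tabular}{cccc}
\toprule
 & CoSaMP & SP & IHT\\
\midrule
$b$ & 4 & 3 & 3\\
$c$ & 0.51 & 0.485 & 0.618\\
$j$ & 0 & 1 & 2\\
$C$ & $\delta\sqrt{2(1+\ph^2\beta^2)}$ & $\delta\sqrt{2(1+\beta^2)(1+2\beta^2)}$ & $\ph\delta$\\
$D$ & $\dfrac{\ph+C+\ph\beta}{(1-C)\sqrt{1-\delta}}$ & $\dfrac{\ph+C+\sqrt2\beta(1+\sqrt{1+\beta^2})}{(1-C)\sqrt{1-\delta}}$ & $\dfrac{\ph\sqrt{1+\delta}}{1-C}$\\[1ex]
\bottomrule
\end{tabular}
\end{table}

We first record explicit bounds for measurement noise alone.

\begin{theorem}\label{explicit}
Let $\ty=\A\vs+\ve$ with $\vs$ $K$-sparse, and let $\delta_{bK}\le\delta\le c$. With the constants of Table~\ref{constants}, $C<1$, and each of the three algorithms satisfies
\begin{align}
\nm{\vs-\vs^{[l]}}\le C^l\nm{\vs}+D\nm{\ve},\qquad l\ge0 .
\end{align}
\end{theorem}

The proof is in Appendix~A. The rates $C$ are those of \cite{Song,ZhaoLuo}, and the IHT column is essentially contained in \cite{ZhaoLuo}. The coefficients $D$ for CoSaMP and SP are new.

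\section{Recovery Performance of Greedy Pursuits with Replacement}

\subsection{Notations and Assumptions}

We use the notation of \cite{ChenGu} for the model (\ref{model}). The algorithms are run with $\ty$ and $\tA=\tilde{\bm\Phi}\bm\Psi=\A+\E$, whose RICs are denoted by $\tilde\delta_k$. They return $\vx^{[l]}=\bm\Psi\vs^{[l]}$. Let $\kappa_{\bm\Psi}$ be the condition number of $\bm\Psi$, let $\vs_K$ be a best $K$-term approximation of $\vs$, and let $\vs_K^c=\vs-\vs_K$. Assuming $\vy\ne\mathbf0$, set
\[
r_K=\frac{\nm{\vs_K^c}}{\nm{\vs}},\qquad s_K=\frac{\|\vs_K^c\|_1}{\sqrt K\nm{\vs}},\qquad
\varepsilon_{\vy}=\frac{\nm{\ve}}{\nm{\vy}},\qquad \varepsilon_{\A}^{(K)}=\frac{\nm{\E}^{(K)}}{\nm{\A}^{(K)}} .
\]
The total perturbation is
\begin{align}
\varepsilon=\nm{\A}^{(K)}\Big(\varepsilon_{\vy}+\varepsilon_{\A}^{(K)}+(1+\varepsilon_{\vy})(r_K+s_K)\Big).
\end{align}
The statement in \cite{ChenGu} has the upper bound $\sqrt{1+\delta_K}$ in place of $\nm{\A}^{(K)}$. Finally, with $j$ from Table~\ref{constants}, let
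\begin{align}
\mu=\sqrt{\frac{1+4\ph^{2j}}{5}},\qquad D^\star=\ph\Big(1+\frac{\mu\delta}{2}\Big).
\end{align}

\subsection{Error Bounds of Greedy Pursuits with Replacement}

\begin{theorem}\label{main}
Let $\vs$ be arbitrary, let $0<\delta\le c$, and suppose $\tilde\delta_{bK}\le\delta$. Then CoSaMP, SP, and IHT satisfy
\begin{align}\label{main1}
\frac{\nm{\vx-\vx^{[l]}}}{\nm{\vx}}\le\kappa_{\bm\Psi}\big(C^l+r_K+D\varepsilon\big),\qquad l\ge0,
\end{align}
with the constants of Table~\ref{constants}.

Furthermore, there is an absolute constant $c_0$ with the following property. If $\delta\le0.45$ and $\varepsilon>0$, then for every $l\ge2+\max\{0,\log_C\varepsilon\}$,
\begin{align}\label{main2}
\frac{\nm{\vx-\vx^{[l]}}}{\nm{\vx}}\le\kappa_{\bm\Psi}\Big(r_K+\big(D^\star+c_0\delta^2\big)\varepsilon\Big).
\end{align}
\end{theorem}

Theorem~\ref{lower} will show that neither $\ph$ nor $\mu$ can be lowered. The main tool is an identity which supplies the remainder in the thresholding inequality of \cite{ShenLi,ZhaoLuo}.

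\begin{lemma}\label{identity}
Let $\vs$ be supported on $S$. For any vector $\vw$ and any set $T$, define
\[
\vp=(\vs+\vw)_{S\setminus T},\qquad \vq=\vw_{T\setminus S},\qquad \vrho=\vw-\vq+\vp/\ph,\qquad \Lambda=\nm{\vq}^2-\nm{\vp}^2 .
\]
Then
\[
\nm{(\vs+\vw)_T-\vs}^2=\ph^2\nm{\vw}^2-\ph\nm{\vrho}^2-\ph\Lambda-\nm{\vw_{(S\cup T)^c}}^2 .
\]
\end{lemma}

\begin{proof}
Compare the contributions of one coordinate, using $\ph^2-\ph=1$. On $T$ both sides give $w_i^2$, and outside $S\cup T$ both give $0$. On $S\setminus T$ the right side gives
\[
\ph^2w_i^2-\ph(w_i+p_i/\ph)^2+\ph p_i^2=(p_i-w_i)^2=s_i^2. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\begin{proof}
As in \cite{ChenGu}, write $\ty=\tA\vs_K+\te$ with $\te=\ve-\E\vs_K+\A\vs_K^c$. Lemma~\ref{tail} gives
\[
\nm{\A\vs_K^c}\le\nm{\A}^{(K)}(r_K+s_K)\nm{\vs},\qquad \nm{\ve}\le\varepsilon_{\vy}\nm{\A}^{(K)}(1+r_K+s_K)\nm{\vs},
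\]
so $\nm{\te}\le\varepsilon\nm{\vs}$. Moreover,
\[
\frac{\nm{\vx-\vx^{[l]}}}{\nm{\vx}}\le\kappa_{\bm\Psi}\bigg(r_K+\frac{\nm{\vs_K-\vs^{[l]}}}{\nm{\vs}}\bigg).
\]
Hence (\ref{main1}) follows from Theorem~\ref{explicit}.

To prove (\ref{main2}), scale the signal and the measurements so that $\varepsilon\nm{\vs}=1$. Rename $(\tA,\vs_K,\te)$ as $(\A,\vs,\ve)$ and use the notation of Section~\ref{algs}. Then $\nm{\ve}\le1$, and Theorem~\ref{explicit} and the choice of $l$ give
\begin{align}\label{bounded}
\nm{\vs-\vs^{[k]}}\le1+D=O(1),\qquad k\ge l-2 .
\end{align}
All implied constants are absolute, and $O(\cdot)$ for a vector refers to its $\ell_2$ norm. It suffices to show that
\begin{align}\label{goal}
\nm{\vs-\vs^{[l]}}^2\le\ph^2(1+\mu\delta)+O(\delta^2).
\end{align}
By (\ref{bounded}), we may assume that $\delta$ is below any fixed positive constant.

\medskip
\emph{Step 1: the selected sets are nearly ordered by one vector.} Let $\vt^\circ=\vs+\A\tp\ve\in\mathbb R^N$, which does not depend on the iteration. We claim that for $k\in\{l-1,l\}$,
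\begin{align}\label{order}
\nm{\vt^\circ_I}\le\nm{\vt^\circ_J}+O(\delta)\qquad\text{if } I\subset S\setminus S^k,\quad J\subset S^k,\quad |I|=|J| .
\end{align}
Consider iteration $k$. On its set $W$ we have $\vt^\circ=\vt+\B\vn$, and $\vt-\vz=O(1)$ by (\ref{bounded}). Thus (\ref{basic}) and Lemma~\ref{ls} give
\begin{align}\label{close}
\vt=\vt^\circ_W+O(\delta),\qquad (\vz+\vg)_W=\vt^\circ_W+O(\delta),\qquad \vv=\vt^\circ_U+O(\delta),
\end{align}
the last for CoSaMP and SP only. For IHT the claim follows at once.

For the other two, let $I_1=I\cap U$ and $I_2=I\setminus U$, and partition $J$ into sets $J_1,J_2$ of the same sizes. Then $\nm{\vv_{I_1}}\le\nm{\vv_{J_1}}$. Let $Z$ index the $|I_2|$ smallest entries of $\vv$ in $\Omega$. Since $\Omega\subset U$ and $|\Omega|\ge K$, the $m$-th smallest entry of $\vv$ in $\Omega$ is at most the $m$-th smallest in $S^k$, for every $m\le K$. Hence $\nm{\vv_Z}\le\nm{\vv_{J_2}}$. Also $\nm{\vg_{I_2}}\le\nm{\vg_Z}$ by (\ref{omega}), and $\vz$ vanishes on $I_2\cup Z$. By (\ref{close}), the inequality in (\ref{order}) holds for both pairs $(I_1,J_1)$ and $(I_2,J_2)$, and therefore for $(I,J)$.

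\medskip
From now on all symbols refer to iteration $l$. Apply Lemma~\ref{identity} with $\vw=\vn$ for CoSaMP and SP, and with $\vw=\vn+\B(\vt-\vz)$ for IHT. In each case $\nm{\vw}^2\le1+O(\delta)$, and $\nm{\vp}\le\nm{\vq}+O(\delta)$ by (\ref{order}). So $\vp$, $\vq$, and $\vrho$ are $O(1)$. Since $\vw=\vq-\vp/\ph+\vrho$, $\vp\perp\vq$, and $1+\ph^{-2}=\sqrt5/\ph$,
\begin{align}\label{qsize}
\nm{\vq}^2\le\ph/\sqrt5+O(\delta+\nm{\vrho}+|\Lambda|).
\end{align}
Put $\Theta=\delta\nm{\vrho}+\delta^2$. We shall prove
\begin{align}
\Lambda&\ge-O(\Theta),\label{claim1}\\
\nm{\vs-\vs^{[l]}}^2&\le\ph^2(1+\mu\delta)-\ph\nm{\vrho}^2-\ph\Lambda+O(\Theta+\delta|\Lambda|).\label{claim2}
\end{align}
These imply (\ref{goal}). Indeed, the terms containing $\Lambda$ have a nonpositive sum if $\Lambda\ge0$ and $\delta$ is small, and they are $O(\Theta)$ if $\Lambda<0$. What remains is $-\ph\nm{\vrho}^2+O(\delta\nm{\vrho}+\delta^2)\le O(\delta^2)$.

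\medskip
\emph{Step 2: proof of (\ref{claim1}) for CoSaMP and SP.} Partition $S\setminus T$ into $X=S\setminus U$ and $Y=(S\cap U)\setminus T$. As $l\ge2$, we have $|P|=K$ and $|U|\ge2K$, so $|U\setminus S|\ge K+|X|$. We can therefore choose $J\subset U\setminus(S\cup T)$ with $|J|=|X|$.

Split $X$ into two parts of sizes $|J\cap\Omega|$ and $|J\cap P|$. Compare the first with $J\cap\Omega$ by (\ref{omega}), and the second with $J\cap P$ by (\ref{order}) for $k=l-1$. In view of (\ref{close}) and $\vt_J=\vn_J=\vrho_J$, this yields
\begin{align}\label{missed}
\nm{\vt_X}\le\nm{\vt_J}+O(\delta)\le\nm{\vrho}+O(\delta).
\end{align}
Since $U^c=X$, Lemma~\ref{ls} now gives the finer estimate
\begin{align}\label{fine}
\vv=\vt_U+O(\Theta).
\end{align}
Partition $T\setminus S$ into $X'$ and $Y'$ with $|X'|=|X|$ and $|Y'|=|Y|$. Then
\[
\nm{\vt_X}\le\nm{\vt_{X'}}+O(\delta),\qquad \nm{\vt_Y}\le\nm{\vt_{Y'}}+O(\Theta),
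\]
the first by (\ref{order}) for $k=l$, and the second by (\ref{fine}) and $\nm{\vv_Y}\le\nm{\vv_{Y'}}$. For nonnegative numbers, $x\le y+d$ implies $x^2-y^2\le2xd$. Hence $-\Lambda\le O(\delta\nm{\vt_X})+O(\Theta)$, which is $O(\Theta)$ by (\ref{missed}).

\medskip
\emph{Step 3: proof of (\ref{claim2}) for CoSaMP and SP.} For CoSaMP, (\ref{fine}) gives $\vs^{[l]}=\vt_T+O(\Theta)$. For SP, Lemma~\ref{ls} and $\vt_{T^c}=\vp+O(\nm{\vrho})$ give $\vs^{[l]}=\vt_T+(\B\vp)_T+O(\Theta)$. Since $\vn_T=\vq+O(\nm{\vrho})$, in both cases
\[
\nm{\vs-\vs^{[l]}}^2=\nm{\vt_T-\vs}^2+2j\,\vq\tp\B\vp+O(\Theta).
\]
Next, (\ref{basic}) gives
\[
\ph^2\nm{\vn}^2\le\ph^2-\ph^2\vn\tp\B\vn=\ph^2-(\ph\vq-\vp)\tp\B(\ph\vq-\vp)+O(\Theta).
\]
Note that $\ph+j=\ph^{1+j}$ for $j=0,1$. Lemma~\ref{identity} therefore yields
\begin{align}\label{sigma}
\nm{\vs-\vs^{[l]}}^2\le\ph^2+\Sigma-\ph\nm{\vrho}^2-\ph\Lambda+O(\Theta),
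\end{align}
where
\[
\Sigma=-\ph^2\,\vq\tp\B\vq+2\ph^{1+j}\,\vq\tp\B\vp-\vp\tp\B\vp .
\]
If $\vp$ or $\vq$ vanishes, then $\Sigma=O(\delta|\Lambda|)$. Otherwise, rescaling $\vp$ to length $\nm{\vq}$ changes $\Sigma$ by $O(\delta|\Lambda|)$. The rescaled expression equals
\[
\nm{\vq}^2\,{\rm tr}(\B'\mathbf F),\qquad \mathbf F=\begin{pmatrix}-\ph^2&\ph^{1+j}\\ \ph^{1+j}&-1\end{pmatrix},
\]
where $\B'$ is the compression of $\B$ to the orthonormal pair $\vq/\nm{\vq}$, $\vp/\nm{\vp}$, so that $\nm{\B'}\le\delta$. As $\det\mathbf F\le0$, the absolute values of the eigenvalues of $\mathbf F$ sum to
\[
\sqrt{(\ph^2-1)^2+4\ph^{2+2j}}=\sqrt5\,\ph\mu .
\]
With (\ref{qsize}) we obtain $\Sigma\le\ph^2\mu\delta+O(\Theta+\delta|\Lambda|)$, and (\ref{sigma}) becomes (\ref{claim2}).

\medskip
\emph{Step 4: IHT.} Here $\vs^{[l]}=(\vs+\vw)_T$ and $T$ indexes the $K$ largest entries of $\vs+\vw$. Thus $\Lambda\ge0$, which gives (\ref{claim1}). Let $\vh=\vz-\vs$. Then $\vw=\vn+\B(\vn-\vh)$, and
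\begin{align}\label{wsize}
\nm{\vw}^2=\vn\tp\G\vn+\vn\tp\B(\vn-2\vh)+O(\delta^2)\le1+\delta\nm{\vn-2\vh}+O(\delta^2).
\end{align}
By (\ref{close}) for iterations $l-1$ and $l$, we have $\vh_P=\vn_P+O(\delta)$. Also $\vh=\vn-\vt$ on $S\setminus P$, and $\vh$ vanishes outside $S\cup P$. By (\ref{order}) for $k=l-1$,
\[
\nm{\vt_{S\setminus P}}\le\nm{\vt_{P\setminus S}}+O(\delta)\le\nm{\vn_{S^c}}+O(\delta).
\]
It follows that
\begin{align*}
\nm{\vn-2\vh}^2&=\nm{\vn}^2+4\ip{\vh-\vn}{\vh}
=\nm{\vn}^2+4\ip{\vt_{S\setminus P}}{\vt-\vn}+O(\delta)\\
&\le1+4\nm{\vn_{S^c}}\big(\nm{\vn_{S^c}}+\nm{\vn_S}\big)+O(\delta).
\end{align*}
Now $\vn=\vq-\vp/\ph+O(\delta+\nm{\vrho})$ and $\nm{\vp}\le\nm{\vq}$. Using $1+1/\ph=\ph$ and (\ref{qsize}), we get
\[
\nm{\vn-2\vh}^2\le1+4\ph^2/\sqrt5+O(\delta+\nm{\vrho}+\Lambda).
\]
Finally, $1+4\ph^2/\sqrt5=3+6/\sqrt5=(1+4\ph^4)/5=\mu^2$. So (\ref{wsize}) gives $\nm{\vw}^2\le1+\mu\delta+O(\Theta+\delta\Lambda)$, and Lemma~\ref{identity} gives (\ref{claim2}).
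\end{proof}

\subsection{Discussion}

{\bf Remark 1} Theorem~\ref{main} applies whenever Theorem~2 of \cite{ChenGu} does, since the latter requires $\delta\le0.171$, $0.206$, and $0.353$ for the three algorithms. Its bound after logarithmically many iterations has coefficients tending to $7$, $6$, and $3$. In (\ref{main2}) all three tend to $\ph$, and the decaying term no longer adds to the leading coefficient.

{\bf Remark 2} We have not computed $c_0$. For a numerical guarantee at a given $\delta$ one should use (\ref{main1}), while (\ref{main2}) describes the exact behavior for small $\delta$.

{\bf Remark 3} A second scenario in \cite{ChenGu} has measurements $\ty=\tA\vs+\ve$ and a decoder that knows $\A$. Then $\ty=\A\vs_K+\te$ with $\te=\ve+\E\vs_K+\tA\vs_K^c$. The proof above uses only an upper bound on $\nm{\te}$. Both conclusions therefore hold in this scenario if $\delta_{bK}\le\delta$ and $\varepsilon$ is any number with $\nm{\te}\le\varepsilon\nm{\vs}$.

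\section{Comparison with Oracle Recovery}

\subsection{Error Bound of Oracle Recovery}

The oracle computes the LS solution on the support $S$ of $\vs_K$. Its distance from $\vs_K$ is $\nm{\tA_S^\dagger\te}$, so its coefficient is at most
\begin{align}
\hat D=\frac1{\sqrt{1-\delta}}=1+\frac\delta2+O(\delta^2).
\end{align}
No decoder has a smaller worst-case coefficient. Indeed, suppose that a column of $\tA$ has norm $\sqrt{1-\delta}$, and let $\vs$ be the corresponding coordinate vector. The observation $\ty=\mathbf0$ can arise from $\vs$ or from $-\vs$ with $\nm{\te}=\sqrt{1-\delta}$, and every estimate is at distance at least $1$ from one of them.

\subsection{Lower Bound Analysis of Greedy Pursuits with Replacement}

\begin{theorem}\label{lower}
There are absolute constants $\delta_0,c_1>0$ with the following property. Fix one of the three algorithms, $K\ge3$, $0<\delta\le\delta_0$, and $\chi\in[0,1]$. There is an instance of (\ref{model}) with $\bm\Psi=\I$, a $K$-sparse $\vs$, $\tilde\delta_{4K}\le\delta$, and $\varepsilon>0$, in which $\ve=\chi\te$ and $-\E\vs=(1-\chi)\te$, such that
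\begin{align}
\frac{\nm{\vx-\vx^{[l]}}}{\nm{\vx}}\ge\big(D^\star-c_1\delta^2\big)\varepsilon
\end{align}
for all sufficiently large $l$.
\end{theorem}

\begin{proof}
Let $\xi^2+\eta^2=1$ and $\delta'=\delta-\delta^2$, and define
\[
\B_0=\begin{pmatrix}\delta'\xi&\delta'\eta&0\\ \delta'\eta&-\delta'\xi&\delta^2\\0&\delta^2&0\end{pmatrix},\qquad
\tA=(\I_3+\B_0)^{1/2}\oplus\sqrt{1+\delta}\,\I_{K-2}\oplus\A' .
\]
Here $\A'$ is any matrix with at least $4K$ columns whose RIC of order $4K$ is at most $\delta$. Taking it wide makes $M<N$. Since $\nm{\B_0}\le\delta$, we have $\tilde\delta_{4K}\le\delta$. For a large number $H$, repeated $K-2$ times, and a number $\theta=1+O(\delta)$, put
\[
\vs=(\ph,0,3/\delta,H,\dots,H,0,\dots,0)\tp,\qquad \vt=(\theta,1,3/\delta,H,\dots,H,0,\dots,0)\tp .
\]
Let $\ty=\tA\vt$ and $\te=\tA(\vt-\vs)$. Using $\ph-1=1/\ph$ and $1-\ph^{-2}=1/\ph$, we find
\begin{align}\label{noise}
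\nm{\te}^2=\frac1\ph\Big(\sqrt5-2(\theta-1)-\delta(2\eta+\xi)\Big)+O(\delta^2).
\end{align}
By the block structure, all iterates and all vectors $\vg$ are supported on $V=\{1,\dots,K+1\}$.

\emph{CoSaMP and SP.} Take $\theta=1-\delta^2$. For large $l$, Theorem~\ref{explicit} gives $\vt-\vz=O(1)$. Then $P\supset\{3,\dots,K+1\}$, and $g_i=t_i+O(\delta)\ne0$ for $i\in V\setminus P$. Hence $U\supset V$, $\vv=\vt$, and $T=V\setminus\{1\}$. The first entry of $\vs^{[l]}$ is zero. The second is $1$ for CoSaMP and, by Lemma~\ref{ls}, $1+\delta\eta+O(\delta^2)$ for SP.

\emph{IHT.} Take $\theta=1+\delta(\eta-\xi)-c_2\delta^2$, where $c_2$ is an absolute constant chosen below and $c_2\delta_0\le1$. For large $H$, the coordinates $4,\dots,K+1$ are always kept and stay within $\delta H$ of $H$. On the first three coordinates, IHT keeps the two largest entries of $\vu=\vt+\B_0(\vt-\vz)$. The implied constants in the next two displays do not depend on $c_2$. In the first iteration,
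\[
u_1=1+2\delta\eta-c_2\delta^2+O(\delta^2),\qquad u_2=1+\delta(3+\eta-\xi)+O(\delta^2),\qquad u_3=3/\delta+\delta^2 .
\]
Since $3-\eta-\xi>1$, the first coordinate is discarded. The new iterate satisfies $z_1=0$, $|z_2-1|\le5\delta$, and $|z_3-3/\delta|\le\delta$. From any such iterate,
\[
u_1=1+\delta\eta-c_2\delta^2+O(\delta^2),\qquad u_2=1+\delta\eta+O(\delta^2),\qquad u_3=3/\delta+O(\delta^3).
\]
If $c_2$ is large enough, then $0<u_1<u_2$, and the three conditions are preserved. Thus for $l\ge2$ the first two entries of $\vs^{[l]}$ are $0$ and $1+\delta\eta+O(\delta^2)$.

\emph{The ratio.} We have $\ph^2+1=\sqrt5\ph$. For large $l$ the squared error is therefore at least $\sqrt5\ph$ for CoSaMP, and at least $\sqrt5\ph+2\delta\eta-O(\delta^2)$ for SP and IHT. Dividing by (\ref{noise}) gives
\[
\frac{\nm{\vs-\vs^{[l]}}^2}{\nm{\te}^2}\ge\ph^2\Big(1+\frac{\delta\,m}{\sqrt5}\Big)-O(\delta^2),\qquad
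m=\begin{cases}2\eta+\xi&\text{for CoSaMP},\\(2+2/\ph)\eta+\xi&\text{for SP},\\(4+2/\ph)\eta-\xi&\text{for IHT}.\end{cases}
\]
In each case $m=2\ph^j\eta\pm\xi$. The best choice of $(\xi,\eta)$ gives $m=\sqrt5\mu$, so that
\[
\nm{\vs-\vs^{[l]}}\ge\big(D^\star-O(\delta^2)\big)\nm{\te}.
\]

It remains to realize $\te$ by the two perturbations. Let
\[
\ve=\chi\te,\qquad \E=-(1-\chi)\,\te\vs\tp/\nm{\vs}^2,\qquad \A=\tA-\E .
\]
Then $\ty=\A\vs+\ve$ and
\[
\varepsilon\nm{\vs}=\bigg(\chi\frac{\nm{\A}^{(K)}\nm{\vs}}{\nm{\A\vs}}+1-\chi\bigg)\nm{\te}.
\]
As $H\to\infty$, the vector $\te$ stays fixed, while $\nm{\A}^{(K)}$ and $\nm{\A\vs}/\nm{\vs}$ both tend to $\sqrt{1+\delta}$. So $\varepsilon\nm{\vs}\le(1+\delta^2)\nm{\te}$ for large $H$, which completes the proof.
\end{proof}

In particular, the worst-case coefficient of CoSaMP is $\ph\hat D+O(\delta^2)$. For all sufficiently small $\delta>0$, that of SP is strictly larger, and that of IHT is larger still. This ranking also holds when all three are measured against $\tilde\delta_{4K}$, because the examples have $\tilde\delta_{4K}\le\delta$.

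\subsection{Approaching the Oracle Coefficient}

The loss in these examples comes from discarding one of two nearly equal entries. The following iteration avoids it by retaining the small entries. Fix an integer $b\ge3$ with $bK\le N$, and let
\[
L=(b-1)K,\qquad \vartheta=\sqrt{\frac{b-1}{b-2}} .
\]
Start from $\vs^{[0]}=\mathbf0$. Given $\vv=\vs^{[l-1]}$, let $\tau=0$ if $\vv$ is $L$-sparse. Otherwise let $\tau>0$ solve $\sum_i\min\{|v_i|/\tau,1\}=L$, which can be done by sorting. With ${\rm sgn}(0)=0$, set
\begin{align}\label{update}
\begin{gathered}
\sigma_i={\rm sgn}(v_i),\qquad c_i=\sigma_i\min\{|v_i|,\tau\},\\
\vs^{[l]}=\vv+\gamma\Big(\tA\tp\big(2\ty-\tA(2\vv-\vc)\big)-(1-\lambda)\vc-\lambda\tau\vsig\Big).
\end{gathered}
\end{align}

\begin{theorem}\label{clip}
Suppose $\tilde\delta_{bK}\le\delta$ and $\vartheta\delta<\lambda<1$, and take $\gamma=(\lambda-\vartheta\delta)L/(96N)$. For every $\vs$ and every $l\ge0$, the iteration (\ref{update}) satisfies
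\begin{align}
\frac{\nm{\vx-\vx^{[l]}}}{\nm{\vx}}\le\kappa_{\bm\Psi}\bigg(\big(1-2\gamma(1-\lambda)\big)^{l/2}+r_K+\frac{\varepsilon}{\sqrt{1-\lambda}}\bigg).
\end{align}
\end{theorem}

The proof is in Appendix~B. Thus every coefficient above $(1-\vartheta\delta)^{-1/2}$ is attained, without knowledge of the size of the perturbations. This is the oracle coefficient with $\delta$ replaced by $\vartheta\delta$, and $\vartheta\to1$ as $b\to\infty$. The admissible ranges include $\tilde\delta_{3K}<1/\sqrt2\approx0.707$ and $\tilde\delta_{4K}<\sqrt{2/3}\approx0.816$. In exchange, the estimate need not be sparse, and the bound on the number of iterations carries a factor $N/L$.

\section{Numerical Comparison}

Table~\ref{values} evaluates the explicit coefficients at two values of $\delta$. Its entries come from the formulas and involve no simulation. At $\delta=0.1$ and $\delta=0.3$, the limiting coefficient of Theorem~\ref{clip} with $b=3$ is $1.08$ and $1.32$, and that of the oracle is $1.05$ and $1.20$.

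\begin{table}[h]
\caption{Explicit Coefficients (a dash means that the cited result does not apply)}\label{values}
\centering
\smallskip
\begin{tabular}{lcccccc}
\toprule
&\multicolumn{3}{c}{$\delta=0.1$}&\multicolumn{3}{c}{$\delta=0.3$}\\
&CoSaMP&SP&IHT&CoSaMP&SP&IHT\\
\midrule
Chen and Gu \cite{ChenGu}&15.12&9.87&2.92&--&--&15.05\\
Song, Xia, and Liu \cite{Song}&5.44&5.28&--&13.10&12.64&--\\
Table~\ref{constants} (IHT as in \cite{ZhaoLuo})&2.37&2.52&2.02&5.94&7.02&3.59\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}

The model (\ref{model}) was studied for $\ell_1$ minimization in \cite{HermanStrohmer} and for CoSaMP in \cite{HermanNeedell}. After \cite{ChenGu}, Li \cite{Li} relaxed the RIC conditions for SP and CoSaMP in this model. Giryes and Elad \cite{Giryes} compare the three pursuits with the oracle under Gaussian noise, whereas the perturbations here are arbitrary.

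The closest analyses are \cite{Song,ShenLi,ZhaoLuo}. Shen and Li \cite{ShenLi} and Zhao and Luo \cite{ZhaoLuo} showed that one hard thresholding step enlarges the error by at most $\ph$, and that this is attained. The pair $(\ph,0)$, $(1,1)$ in Theorem~\ref{lower} is the extremal pair of \cite[Example~2.3]{ZhaoLuo}. The division of an iteration into identification, LS, and pruning follows \cite{FoucartRauhut,Song,ZhaoLuo}, where the noise is charged separately at each stage. Appendix~A charges identification and pruning to disjoint coordinates of a single noise vector, which produces the limit $\ph$. The first-order terms require, in addition, Lemma~\ref{identity} and the comparison of two consecutive iterations.

Several works bear on Theorem~\ref{clip}. For $\ell_1$ minimization with known noise level, Cai and Zhang \cite[Theorem~2.1]{CaiZhang} obtain the coefficient
\[
\frac{2\sqrt{2(1+\delta)}}{1-\sqrt{b/(b-1)}\,\delta}.
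\]
Their range of $\delta$ is larger than ours, but this coefficient is never below $2\sqrt2$. We borrow their idea of writing a vector as an average of sparse vectors. The level $\tau$ is the one that appears in the $k$-support norm \cite{Argyriou}. Kirszbraun's extension theorem, used as in \cite{Cohen}, gives a decoder with coefficient $(1-\delta_{2K})^{-1/2}$, but does not supply an efficient algorithm. The nonconvex functionals of \cite{Carlsson} are minimized by the oracle solution when all nonzero entries are large compared with the noise. No assumption of that kind is made here.

\section{Conclusion}

The worst-case error coefficients of CoSaMP, SP, and IHT under general perturbations have been determined up to $O(\delta^2)$. All three tend to the golden ratio, and their first-order terms follow one formula which ranks CoSaMP first and IHT last. An iteration that retains small entries removes the golden ratio. The exact coefficients of the three pursuits at a fixed positive $\delta$ are not determined by these results.

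\appendix

\section{Proof of Theorem~\ref{explicit}}

\begin{proof}
The rate $C$ increases with $\delta$, and substitution shows that $C<1$ at $\delta=c$. By induction it suffices to prove
\begin{align}\label{onestep}
\nm{\vs-\vs^{[l]}}\le C\nm{\vs-\vz}+(1-C)D\nm{\ve}.
\end{align}

For IHT, apply Lemma~\ref{identity} to $\vw=\G\vn+\B(\vs-\vz)$, for which $\vs+\vw=\vz+\vg$. Since $\Lambda\ge0$, the error is at most $\ph\nm{\vw}$. As $\nm{\G\vn}\le\sqrt{1+\delta}\,\nm{\ve}$, this gives (\ref{onestep}).

For CoSaMP and SP, we use the fact that every vector $\vw$ satisfies
\begin{align}\label{golden}
\nm{\vw_T}^2+\big(\nm{\vw_{S\setminus T}}+\nm{\vw_{S^c}}\big)^2\le\ph^2\nm{\vw}^2 .
\end{align}
It follows from $\nm{\vw_T}^2\le\nm{\vw_{S\cap T}}^2+\nm{\vw_{S^c}}^2$ and $(x+y)^2+y^2\le\ph^2(x^2+y^2)$.

Let $X=S\setminus U$ and $Y=(S\cap U)\setminus T$. By (\ref{omega}), $|\Omega\setminus S|\ge|X|$, so we can choose $J_1\subset\Omega\setminus S$ with $|J_1|=|X|$. Since $|T\setminus S|=|X|+|Y|$, we can then choose $J_2\subset T\setminus(S\cup J_1)$ with $|J_2|=|Y|$. Write $\vv=\vt_U+\vf$ as in Lemma~\ref{ls}, and put
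\[
\alpha=\sqrt2\,\delta\nm{\vt-\vz},\qquad \zeta=\nm{\vf_Y}+\nm{\vf_{J_2}},\qquad \omega=\sqrt{\alpha^2+\zeta^2}.
\]
The vector $\vz$ vanishes on the disjoint sets $X$ and $J_1$, and $\nm{\vg_X}\le\nm{\vg_{J_1}}$. By (\ref{basic}) and Lemma~\ref{ls},
\begin{align}\label{fbound}
\nm{\vt_X}\le\nm{\vn_{J_1}}+\alpha,\qquad \nm{\vf}\le\beta(\nm{\vn}+\alpha).
\end{align}
Similarly, $\nm{\vv_Y}\le\nm{\vv_{J_2}}$ gives $\nm{\vt_Y}\le\nm{\vn_{J_2}}+\zeta$. Because $J_1$ and $J_2$ are disjoint subsets of $S^c$,
\begin{align}\label{tbound}
\nm{\vt_{S\setminus T}}\le\nm{\vn_{S^c}}+\omega .
\end{align}
Write $\vs^{[l]}=\vt_T+\vf'$ with $\vf'$ supported on $T$. The error has norm at most $\nm{\vn_T}+\nm{\vf'}$ on $T$, and at most $\nm{\vn_{S\setminus T}}+\nm{\vn_{S^c}}+\omega$ off $T$. The triangle inequality in $\mathbb R^2$ and (\ref{golden}) give
\begin{align}\label{split}
\nm{\vs-\vs^{[l]}}\le\ph\nm{\vn}+\sqrt{\nm{\vf'}^2+\omega^2}.
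\end{align}

For CoSaMP, $\vf'=\vf_T$, and $\nm{\vf_T}^2+\zeta^2\le\ph^2\nm{\vf}^2$ by (\ref{golden}). By (\ref{fbound}), the square root in (\ref{split}) is at most
\[
\ph\beta\nm{\vn}+\sqrt{1+\ph^2\beta^2}\,\alpha .
\]

For SP, Lemma~\ref{ls} and (\ref{tbound}) give $\nm{\vf'}\le\beta\nm{\vt_{T^c}}\le\beta(\sqrt2\nm{\vn}+\omega)$. Also, $\zeta\le\sqrt2\nm{\vf}$ and (\ref{fbound}) give $\omega\le\sqrt2\beta\nm{\vn}+\sqrt{1+2\beta^2}\,\alpha$. The square root in (\ref{split}) is therefore at most
\[
\sqrt2\beta\nm{\vn}+\sqrt{1+\beta^2}\,\omega\le\sqrt2\beta\big(1+\sqrt{1+\beta^2}\big)\nm{\vn}+\sqrt{(1+\beta^2)(1+2\beta^2)}\,\alpha .
\]

In both cases the term containing $\alpha$ equals $C\nm{\vt-\vz}\le C\nm{\vs-\vz}+C\nm{\vn}$. Since $\nm{\vn}\le\nm{\ve}/\sqrt{1-\delta}$, we obtain (\ref{onestep}).
\end{proof}

\section{Proof of Theorem~\ref{clip}}

\begin{proof}
Rename $(\tA,\vs_K,\te)$ as $(\A,\vs,\ve)$. By the reduction at the start of the proof of Theorem~\ref{main}, it suffices to show that
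\begin{align}\label{fejer}
\nm{\vs^{[l]}-\vs}^2\le\big(1-2\gamma(1-\lambda)\big)\nm{\vv-\vs}^2+2\gamma\nm{\ve}^2 .
\end{align}
All vectors now have their full length. Write (\ref{update}) as $\vs^{[l]}=\vv+\gamma\vd$, and put
\[
\vh=\vv-\vs,\qquad \va=\vh-\vc,\qquad \vr=\ty-\A\vv,\qquad Q=\ip{\va+\tau\vsig}{\vh}.
\]

If $\tau>0$, the vector with entries $|c_i|/\tau$ lies in the polytope $\{\bm\pi\in[0,1]^N:\sum_i\pi_i=L\}$, whose vertices are the indicators of $L$-sets. So there is a random $L$-set $R$ with $\Pr(i\in R)=|c_i|/\tau$. If $\tau=0$, let $R$ be a fixed $L$-set containing the support of $\vv$. In both cases $\mathbb E[\tau\vsig_R]=\vc$. Almost surely, $\nm{\tau\vsig_R}^2=L\tau^2$ and $R$ contains the support of $\vv-\vc$. Hence $\vu=\va+\tau\vsig_R$ has mean $\vh$, and $\va$ and $\vu$ are both supported on $R\cup S$, a set of size at most $bK$.

For $i\notin S$ we have $\sigma_ia_i\ge0$. Together with $\|\vc\|_1=L\tau$, this gives $\ip{\vsig}{\vh}\ge L\tau-\sqrt K\nm{\va}$. Since $\mathbb E\nm{\vu}^2=\nm{\va}^2+2\ip{\va}{\vc}+L\tau^2$ and $\vartheta^{-2}=1-K/L$,
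\begin{align}\label{Q}
2Q-\vartheta^{-2}\nm{\va}^2-\mathbb E\nm{\vu}^2&=\frac KL\nm{\va}^2+2\tau\ip{\vsig}{\vh}-L\tau^2\nonumber\\
&\ge\Big(\sqrt{K/L}\,\nm{\va}-\sqrt L\,\tau\Big)^2\ge0 .
\end{align}
We draw two consequences. First, the Cauchy--Schwarz inequality and $\vartheta^2\le2$ give
\begin{align}\label{sixQ}
L\tau^2=\mathbb E\nm{\vu-\va}^2\le(\vartheta^2+1)\big(\vartheta^{-2}\nm{\va}^2+\mathbb E\nm{\vu}^2\big)\le6Q .
\end{align}
Second, $\nm{\va}\nm{\vu}\le\frac\vartheta2(\vartheta^{-2}\nm{\va}^2+\nm{\vu}^2)$, so the RIC bound and (\ref{Q}) give
\[
\ip{\A\va}{\A\vh}=\mathbb E\ip{\A\va}{\A\vu}\ge\ip{\va}{\vh}-\vartheta\delta Q .
\]
Now use $\ve=\vr+\A\vh$ and $\ip{\va}{\vh}-\lambda Q=(1-\lambda)\nm{\vh}^2-\ip{(1-\lambda)\vc+\lambda\tau\vsig}{\vh}$. We obtain
\begin{align}\label{descent}
\nm{\ve}^2&=\nm{\vr}^2+\ip{\A\tp(2\vr+\A\vc)}{\vh}+\ip{\A\va}{\A\vh}\nonumber\\
&\ge\ip{\vd}{\vh}+(1-\lambda)\nm{\vh}^2+\nm{\vr}^2+(\lambda-\vartheta\delta)Q\nonumber\\
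&\ge\ip{\vd}{\vh}+(1-\lambda)\nm{\vh}^2+\frac{\lambda-\vartheta\delta}{6}\big(\nm{\vr}^2+L\tau^2\big),
\end{align}
where the last step is (\ref{sixQ}).

It remains to bound $\nm{\vd}$. Splitting the columns into blocks of size at most $L$ gives $\nm{\A}^2\le(1+\delta)\lceil N/L\rceil\le4N/L$. Jensen's inequality gives $\nm{\A\vc}^2\le2L\tau^2$. Each entry of $(1-\lambda)\vc+\lambda\tau\vsig$ has magnitude at most $\tau$. Therefore
\[
\nm{\vd}\le\sqrt{N/L}\,\Big(4\nm{\vr}+(2\sqrt2+1)\sqrt L\,\tau\Big),\qquad
\nm{\vd}^2\le\frac{32N}{L}\big(\nm{\vr}^2+L\tau^2\big).
\]
Expand $\nm{\vh+\gamma\vd}^2$ and insert this bound and (\ref{descent}). By the choice of $\gamma$, the multiples of $\nm{\vr}^2+L\tau^2$ cancel, and (\ref{fejer}) follows.
\end{proof}

\end{document}
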